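# REDUNDANT CONSTRAINTS IN NEWTON'S METHOD FOR NORMALIZED EQUILIBRIA: A SHARP THRESHOLD ON POLYHEDRAL SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Newton method of von Heusinger, Kanzow and Fukushima for normalized Nash equilibria admits linearly dependent constraints through a computable generalized Jacobian. This Jacobian depends on the inequalities that describe the feasible set. For polyhedral sets, we study how much of the local convergence theory can be made independent of the description. We first find the weakest second-order condition under which the Newton matrices at an equilibrium are nonsingular for every linear description. Under this condition and strict complementarity with nonzero pseudo-gradient, we then identify a number $\sigma$, given by an eigenvalue formula for strongly convex potential games. If $\sigma<1$, the method converges on a neighbourhood common to all descriptions, and $\sigma$ is the infimum of the common linear rates. If $\sigma>1$ and at least three independent constraints are active, a bounded number of redundant linear inequalities makes the method cycle arbitrarily close to the equilibrium. For quadratic costs, such cycles also occur after arbitrarily small relaxations of the constraints, at points where the Jacobian is unique. In a linear Cournot oligopoly, every equilibrium of this kind has $\sigma>1$, whatever the regularization parameter.

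**Key Words:** Generalized Nash equilibrium problem; Nonsmooth Newton method; Computable generalized Jacobian; Redundant constraints; Radius of convergence; Joint spectral radius

## 1 Introduction

We consider a game in which player $\nu\in\{1,\dots,N\}$ chooses the block $x^\nu$ of a vector $x=(x^\nu,x^{-\nu})\in\mathbb R^n$ and has the cost $\theta_\nu(x)$. All players share the constraint $x\in X$. Let $\Theta(x):=(\nabla_{x^\nu}\theta_\nu(x))_{\nu=1}^N$ be the pseudo-gradient. A point $x^*\in X$ is a *normalized equilibrium* (NoE) if $-\Theta(x^*)$ is normal to $X$ at $x^*$.

Von Heusinger, Kanzow and Fukushima [10] characterize these points by a fixed point equation $F(x):=y_\alpha(x)-x=0$ and solve it by a nonsmooth Newton method. Each step selects linearly independent active constraints, and their implementation makes this selection by a linear program. They prove local superlinear convergence under the constant rank constraint qualification (CRCQ) and a definiteness condition. Redundant linear inequalities are therefore allowed.

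The function $F$ depends only on the costs, the set $X$ and the parameter $\alpha$. The Newton matrices, the definiteness condition and the neighbourhood of convergence also depend on the description of $X$. The purpose of this paper is to determine how far this dependence can be removed when $X$ is a polyhedron.

Theorem 3.2 gives a necessary and sufficient condition for nonsingularity at $x^*$ in all linear descriptions. The other results assume this condition, strict complementarity, $\Theta(x^*)\ne0$, and that the number $p$ of independent active constraints is at least two. They involve a number $\sigma$ determined by the local data at $x^*$ and by $\alpha$.

- If $\sigma<1$, every linear rate above $\sigma$ holds uniformly over all descriptions, and no rate below $\sigma$ does (Theorem 4.6).
- If $\sigma>1$ and $p\ge3$, there is no common neighbourhood of convergence. A bounded number of redundant inequalities produces arbitrarily small cycles of the implemented method (Theorem 5.1).
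- With exact data, selecting a maximal independent set of constraints avoids these cycles. This remedy is not robust. For quadratic costs and $p\ge3$, the same threshold separates stability from cycling under small relaxations of the constraints, and then no selection rule avoids the cycles (Theorem 5.2).

The computable Jacobian goes back to Han and Sun [9] and to Sun, Fukushima and Qi [14]. It can be larger than the B-subdifferential [5]. For projections, the element given by all active constraints is used in [11], and Newton methods for degenerate polyhedral projection are studied in [7]. A globalization of the method of [10] is given in [8].

Cycles of nonsmooth Newton methods are known for complementarity problems [3], and norm conditions for global convergence are known for projection equations [2]. In contrast, Theorems 4.6 and 5.1 keep the equation fixed, and it is continuously differentiable near its solution. The closest precedent in spirit is the use of redundant inequalities to slow down interior point methods [6]. We are not aware of an earlier threshold of the present kind.

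The paper is organized as follows. Section 2 rewrites the Newton step, and Section 3 treats the second-order condition. Section 4 determines the common rate of convergence. Section 5 constructs the cycles, Section 6 gives examples, and Section 7 contains final remarks.

Regarding notation, $\|\cdot\|$ is the Euclidean or spectral norm and $\operatorname{ri}$ is the relative interior. A matrix $A$ is *nonsingular on* a subspace $T$ if no nonzero $d\in T$ satisfies $Ad\perp T$. In that case, for every $r$ there is exactly one $d\in T$ with $Ad-r\perp T$.

## 2 Descriptions and the Newton Step

The following assumption is in force throughout.

**Assumption 2.1** *The set $X$ is a nonempty polyhedron. Each $\theta_\nu:\mathbb R^n\to\mathbb R$ is of class $C^2$ and convex in $x^\nu$.*

A *description* of $X$ is a finite family of convex $C^2$ functions $g_i$ such that $X=\{x\mid g_i(x)\le0\ \forall i\}$ and the CRCQ holds on $X$. It is *linear* if all $g_i$ are affine, in which case the CRCQ is automatic.

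Fix $\alpha>0$. For $x\in\mathbb R^n$, let $y_\alpha(x)$ be the minimizer over $y\in X$ of
$$\psi_\alpha(x,y):=\sum_{\nu=1}^N\theta_\nu(y^\nu,x^{-\nu})+\frac\alpha2\|y-x\|^2 .$$
The zeros of $F(x)=y_\alpha(x)-x$ are the NoEs [10, Proposition 2.4]. With $y=y_\alpha(x)$, put
$$\eta(x):=-\nabla_y\psi_\alpha(x,y),\qquad C(x):=\nabla^2_{yy}\psi_\alpha(x,y),\qquad M(x):=\big(\nabla^2_{x^\nu x^\mu}\theta_\nu(y^\nu,x^{-\nu})\big)_{\nu,\mu}.$$
Thus $C(x)$ is the block diagonal part of $M(x)$ plus $\alpha I$. It is positive definite, and $\nabla^2_{yx}\psi_\alpha(x,y)=M(x)-C(x)$.

Given a description, let $\mathcal B(x)$ consist of the sets $J$ of constraints active at $y$ whose gradients are linearly independent and satisfy $\eta(x)=\sum_{i\in J}\lambda_i\nabla g_i(y)$ with $\lambda_i\ge0$. This family is nonempty [10, Lemma 3.2]. For $J\in\mathcal B(x)$, set
$$D:=\nabla g_J(y),\qquad T^J:=\ker D^T,\qquad S^J:=\sum_{i\in J}\lambda_i\nabla^2g_i(y),\qquad Q:=C(x)+S^J .$$
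The computable generalized Jacobian $\partial_CF(x)$ consists of the matrices
$$H^J:=\Gamma\,(C(x)-M(x))-I,\qquad \Gamma:=Q^{-1}-Q^{-1}D(D^TQ^{-1}D)^{-1}D^TQ^{-1}.$$
A Newton step replaces $x$ by $x^+:=x-(H^J)^{-1}F(x)$.

The implementation in [10, Section 5] takes $J$ to be the support of a vertex solution of
$$\min\ \sum_i\lambda_i\quad\text{s.t.}\quad\sum_i\lambda_i\nabla g_i(y)=\eta(x),\quad\lambda\ge0, \tag{1}$$
where $i$ runs over the constraints active at $y$. We call this the *LP rule*.

**Lemma 2.2** *The matrix $H^J$ is nonsingular if and only if $M(x)+S^J$ is nonsingular on $T^J$. In that case $x^+=y+d$, where*
$$d\in T^J,\qquad (M(x)+S^J)d-(M(x)-C(x))(x-y)\perp T^J. \tag{2}$$

**Proof.** The vector $\Gamma r$ is the unique $d\in T^J$ with $Qd-r\perp T^J$. Hence $H^Jv=0$ means that $v\in T^J$ and $(M(x)+S^J)v\perp T^J$. With $d=x^+-y$, the Newton equation reads $d=\Gamma(C(x)-M(x))(d+y-x)$, which is (2). □

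For the general theory, we fix a NoE $x^*$ and translate the coordinates so that $x^*=0$. Write
$$M:=M(0)=\Theta'(0),\qquad C:=C(0),\qquad\eta^*:=\eta(0)=-\Theta(0).$$
Let $\mathcal N$ be the normal cone of $X$ at $0$, and put $p:=\dim\mathcal N$. Define the subspaces
$$L:=\mathcal N^\perp,\qquad V:=(\eta^*)^\perp,\qquad U:=\{u\in V\mid Mu\perp L\}$$
and the critical cone
$$\mathcal K:=\{d\in V\mid a^Td\le0\ \ \forall a\in\mathcal N\}.$$
The smallest face of $\mathcal K$ is $L$. If $M$ is nonsingular on $L$, then $V=L\oplus U$. None of these objects depends on the description.

## 3 The Weakest Second-Order Condition

For a linear description, [10, Assumption 4.1] requires $d^TMd\ne0$ for all nonzero $d\in T^J$ and all $J\in\mathcal B(0)$. We first determine which subspaces can occur here. Call $T$ *admissible* if $T=T^J$ for some linear description and some $J\in\mathcal B(0)$.

**Lemma 3.1** *Every $d\in V$ lies in a smallest admissible subspace $T(d)=T(-d)$. If $d\in\mathcal K$, it is the span of the smallest face of $\mathcal K$ containing $d$. If $d\notin\mathcal K\cup-\mathcal K$, then $T(d)=L+\mathbb Rd$.*

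**Proof.** We claim that the admissible subspaces are exactly the sets $V\cap\{a_1,\dots,a_s\}^\perp$ with $s\ge0$ and $a_i\in\mathcal N$. Every $T^J$ has this form, because its defining gradients lie in $\mathcal N$ and their span contains $\eta^*$.

Conversely, choose from $\eta^*,a_1,\dots,a_s$ a basis of their span, including $\eta^*$ if it is nonzero. For each basis vector $a$, add the valid inequality $a^Tx\le0$ to a linear description. The new indices form an element of $\mathcal B(0)$, which proves the claim.

It follows that $T(d)=(\mathcal N\cap d^\perp)^\perp$. If $d\in\mathcal K$, the cone $\mathcal N\cap d^\perp$ is generated by the active gradients orthogonal to $d$. This gives the first formula. If $d\notin\mathcal K\cup-\mathcal K$, the function $a\mapsto a^Td$ takes both signs on $\mathcal N$. Then $d^\perp$ meets $\operatorname{ri}\mathcal N$, so $\mathcal N\cap d^\perp$ spans $L^\perp\cap d^\perp$. This gives the second formula. □

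**Theorem 3.2** *All elements of $\partial_CF(0)$ are nonsingular for every linear description of $X$ if and only if both of the following hold:*

*(a) $M$ is nonsingular on the span of every face of $\mathcal K$;*

*(b) $u^TMu\ne0$ for all $u\in U\setminus(\mathcal K\cup-\mathcal K)$.*

**Proof.** By Lemma 2.2, the property in question is that $M$ be nonsingular on all admissible subspaces. By Lemma 3.1 it implies (a). It also implies (b), since a vector $u$ violating (b) would satisfy $Mu\perp L+\mathbb Ru=T(u)$.

Conversely, let $T$ be admissible, $0\ne d\in T$ and $Md\perp T$. Then $Md\perp T(d)$. If $d$ or $-d$ lies in $\mathcal K$, this contradicts (a). Otherwise $d\in U$ and $d^TMd=0$, contrary to (b). □

The subspaces in (a) are those of Robinson's coherent orientation condition [12], while (b) is the additional cost of redundancy. The proof of [10, Theorem 4.5] uses its second-order assumption only to obtain nonsingularity. Hence (a) and (b) give local superlinear convergence for each linear description.

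**Corollary 3.3** *Under (a) and (b), the form $u^TMu$ is definite on a subspace of $U$ of codimension at most one. If $\eta^*\in\operatorname{ri}\mathcal N$, then (a) and (b) hold if and only if $M$ is nonsingular on $L$ and $u^TMu$ is definite on $U$.*

**Proof.** Let $a\in\operatorname{ri}\mathcal N$. Then $a^\perp\cap(\mathcal K\cup-\mathcal K)=L$, and $L\cap U=\{0\}$ by (a). So the form has no nontrivial zero on $U\cap a^\perp$. If $\eta^*\in\operatorname{ri}\mathcal N$, then $\mathcal K=L$, which gives the second statement. □

An indefinite form is possible. For $X=\mathbb R^2_+$ and $\theta_\nu(x)=\frac12x_\nu^2-2x_1x_2$, conditions (a) and (b) hold at the origin. The assumption of [10] fails there for every linear description, since $\emptyset\in\mathcal B(0)$.

## 4 The Rate of Convergence Common to All Descriptions

We now ask whether the neighbourhood and the constants in the convergence theorem can be chosen independently of the description.

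**Assumption 4.1** *We have $0\ne\eta^*\in\operatorname{ri}\mathcal N$ and $p\ge2$. The matrix $M$ is nonsingular on $L$, and $u^TMu$ is definite on $U$.*

Under this assumption $\dim U=p-1$. Let the columns of $Z$ be a basis of $L$, and put
$$\tilde C:=C-CZ(Z^TCZ)^{-1}Z^TC,\qquad E:=\tilde CC^{-1}(M-C),$$
with $\tilde C=C$ if $L=\{0\}$. The range of $E$ lies in $L^\perp$, and
$$u^T\tilde Cu=\min_{l\in L}(u+l)^TC(u+l)>0,\qquad Eu=(M-\tilde C)u\qquad(0\ne u\in U). \tag{3}$$

**Lemma 4.2** *Let Assumption 4.1 hold. On a neighbourhood of $0$ that does not depend on the description, the following statements hold.*

*(a) The function $y_\alpha$ is $C^1$ with values in $L$, and $\eta(x)\in\operatorname{ri}\mathcal N$. Moreover,*
$$\eta(x)=\eta^*-Ex+o(\|x\|),\qquad e(x):=M(x)x-C(x)(x-y_\alpha(x))=Ex+o(\|x\|).$$
*For quadratic costs both remainders vanish.*

*(b) For every description and every $J\in\mathcal B(x)$, we have $L\subseteq T^J\subseteq\eta(x)^\perp$ and $S^JL=\{0\}$. The Newton equation is equivalent to*
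$$x^+\in T^J,\qquad(M(x)+S^J)x^+-e(x)\perp T^J. \tag{4}$$

**Proof.** (a) Let $\hat y(x)$ minimize $\psi_\alpha(x,\cdot)$ over $L$. By the implicit function theorem, $\hat y$ is $C^1$, with $\hat y(0)=0$ and $\hat y'(0)=Z(Z^TCZ)^{-1}Z^T(C-M)$.

For small $x$, the point $\hat y(x)$ lies in the relative interior of the smallest face of $X$ containing $0$. This face spans $L$, and the normal cone there is $\mathcal N$. The vector $-\nabla_y\psi_\alpha(x,\hat y(x))$ lies in $L^\perp$ and is close to $\eta^*$, so it lies in $\operatorname{ri}\mathcal N$. Hence $\hat y=y_\alpha$ near $0$. Both expansions follow from $M-C+C\hat y'(0)=E$.

(b) If $g_i$ is active at $y=y_\alpha(x)$, then $y$ is a local maximizer of $g_i$ on $L$. Thus $\nabla g_i(y)\perp L$, and the positive semidefinite matrix $\nabla^2g_i(y)$ vanishes on $L$. Also, $\eta(x)$ lies in the span of the selected gradients. Substituting $d=x^+-y$ in (2) gives (4). □

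For nonzero $u,u_1,\dots,u_\ell\in U$, with $u_{\ell+1}:=u_1$, define
$$G_u:=\frac{uu^TE}{u^TMu},\qquad \pi(u_1,\dots,u_\ell):=\prod_{k=1}^\ell\frac{u_{k+1}^T(M-\tilde C)u_k}{u_k^TMu_k}.$$
Both are unchanged when the vectors are rescaled. The central quantity of this paper is
$$\sigma:=\sup\big\{|\pi(u_1,\dots,u_\ell)|^{1/\ell}\ \big|\ \ell\ge1,\ u_k\in U\setminus\{0\}\big\}. \tag{5}$$

The product $G_{u_\ell}\cdots G_{u_1}$ has range in $\mathbb Ru_\ell$ and multiplies $u_\ell$ by $\pi(u_1,\dots,u_\ell)$. Its spectral radius is therefore $|\pi|$.

For a bounded set of matrices, the theorem of Berger and Wang [4] says that the supremum of the $\ell$th roots of the spectral radii of products of length $\ell$, over all $\ell$, equals the exponential growth rate of the largest norms of such products. Hence $\sigma$ is the joint spectral radius of $\{G_u\}$. For finite sets of rank-one matrices, a cycle formula of this type appears in [1]. As in [13], for every $\tau'>\sigma$ the norm
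$$|x|:=\sup_{\ell\ge0,\ u_1,\dots,u_\ell}(\tau')^{-\ell}\|G_{u_\ell}\cdots G_{u_1}x\|$$
satisfies
$$|G_ux|\le\tau'|x|\qquad\text{for all }x\text{ and all }u\in U\setminus\{0\}. \tag{6}$$

For $\ell=1$ we have
$$\pi(u)=1-\frac{u^T\tilde Cu}{u^TMu}\ne1. \tag{7}$$
In particular, $\sigma>1$ if $u^TMu$ is negative definite on $U$. In the positive definite case, two matrix norms determine $\sigma$ up to a factor $\sqrt2$.

**Proposition 4.3** *Let Assumption 4.1 hold with $u^TMu$ positive definite on $U$. Choose a basis matrix $P$ of $U$ such that $P^TMP=I+\Omega$ with $\Omega$ skew-symmetric, and put $\hat C:=P^T\tilde CP$. Then*
$$\max\{\|I-\hat C\|,\|\Omega\|\}\le\sigma\le\big(\|I-\hat C\|^2+\|\Omega\|^2\big)^{1/2}.$$
*If $M$ is symmetric, then $\sigma=\|I-\hat C\|=\max_u|\pi(u)|$. In this case $\sigma<1$ if and only if $2M-\tilde C$ is positive definite on $U$.*

**Proof.** Work in the coordinates given by $P$ and put $\hat E:=I-\hat C+\Omega$. For unit vectors we have $\pi=\prod_ku_{k+1}^T\hat Eu_k$.

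Taking $\ell=1$ gives $\sigma\ge\max_u|\pi(u)|=\|I-\hat C\|$. If $\Omega\ne0$, there is a plane on which $\Omega$ is $\|\Omega\|$ times a right-angle rotation. Choose an orthonormal basis $u,v$ of this plane with $u^T\hat Cv=0$. Then $\pi(u,v)=-\|\Omega\|^2$, so $\sigma\ge\|\Omega\|$.

For the upper bound, take a tuple with $\pi\ne0$. After doubling the tuple and changing signs, we may assume that all factors are positive. Write $u_k=\sum_{j=1}^{\ell}\omega^{jk}z_j$, where $\omega$ is a primitive $\ell$th root of unity, so that $\sum_j\|z_j\|^2=1$. The inequality between geometric and arithmetic means gives
$$\pi^{1/\ell}\le\frac1\ell\sum_ku_{k+1}^T\hat Eu_k=\sum_j\omega^{-j}\,\bar z_j^T\hat Ez_j .$$
Since $\bar z^T(I-\hat C)z$ is real and $\bar z^T\Omega z$ is imaginary, the upper bound follows. The statements for symmetric $M$ follow because $\Omega=0$ and $\hat C$ is positive definite. □

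In the symmetric case, (3) shows that the largest eigenvalue of $\hat C$ increases strictly and without bound with $\alpha$. Hence there is an $\alpha^*\in[0,\infty)$ such that $\sigma<1$ for $\alpha<\alpha^*$ and $\sigma>1$ for $\alpha>\alpha^*$. If $\|\Omega\|>1$, then $\sigma>1$ for every $\alpha$.

The next lemma bounds all possible Newton steps at once.

**Lemma 4.4** *Let Assumption 4.1 hold and $\sigma<\tau<1$. There are a norm $|\cdot|$ and constants $\gamma,c>0$ with the following property. Suppose that*
$$\|M'-M\|\le\gamma,\qquad\|\eta'-\eta^*\|\le\gamma,\qquad L\subseteq T\subseteq(\eta')^\perp,$$
*where $T$ is a subspace, and that $S$ is symmetric positive semidefinite with $SL=\{0\}$. Then $M'+S$ is nonsingular on $T$. The solution $w\in T$ of $(M'+S)w-r\perp T$ satisfies*
$$\|w\|\le c\|r\|,\qquad\text{and}\qquad|w|\le\tau|x|\quad\text{whenever }\|r-Ex\|\le\gamma\|x\|.$$

**Proof.** By (7), $u^TMu$ is positive definite on $U$. Choose $\tau'\in(\sigma,\tau)$ and a norm satisfying (6).

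Consider sequences of data and solutions as in the statement, with $M'_j\to M$, $\eta'_j\to\eta^*$, $w_j\to w$ and $r_j\to r\in L^\perp$. The matrices $S_j$ need not be bounded. Testing the equation with vectors in $L$ gives $Mw\perp L$. From $w_j\perp\eta'_j$ we get $w\in V$. Testing with $w_j$ and using $w_j^TS_jw_j\ge0$, we arrive at
$$w\in U,\qquad w^TMw\le w^Tr. \tag{8}$$

If the first estimate failed for all $\gamma$ and $c$, we would obtain such sequences with $\|w\|=1$ and $r=0$, contradicting (8). The first estimate with $r=0$ also gives nonsingularity.

Suppose that the second estimate fails for all $\gamma$. By scaling and the first estimate, we obtain limits with $|x|=1$, $r=Ex$ and $|w|\ge\tau$. By (8), $G_wx=tw$ with $t\ge1$. Hence $|w|\le|G_wx|\le\tau'$, a contradiction. □

For the lower bounds we must force the LP rule to select prescribed subspaces. Put $\langle a,b\rangle_*:=a^TC^{-1}b$, let $\|\cdot\|_*$ be the associated norm, and set $n(x):=\eta(x)/\|\eta(x)\|_*$. Fix any linear description of $X$, called the *base description*. Also fix a number $\rho$ larger than the $*$-norms of all its gradients.

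**Lemma 4.5** *Let Assumption 4.1 hold. Let finitely many points $x^k$ in the neighbourhood of Lemma 4.2 be given, with pairwise distinct vectors $n_k:=n(x^k)$. Let $T_k$ be subspaces with $L\subseteq T_k\subseteq n_k^\perp$.*

*One can add $\sum_k\operatorname{codim}T_k$ redundant inequalities $a_{k,i}^Tx\le0$, with $a_{k,i}\in\mathcal N$, to the base description so that the following holds. At each $x^k$, problem (1) has a unique solution, and its support $J$ satisfies $T^J=T_k$.*

**Proof.** Let $s_k:=\operatorname{codim}T_k$. Choose vectors $f_{k,1},\dots,f_{k,s_k}$ with sum zero that span the $*$-orthogonal complement of $n_k$ in $T_k^\perp$. For small $t>0$, put
$$a_{k,i}:=\rho\,(n_k+tf_{k,i}),\qquad v_k:=\rho^{-1}C^{-1}n_k .$$
For fixed $k$, the $a_{k,i}$ form a basis of $T_k^\perp$, and their sum is a positive multiple of $n_k$. They lie in $\mathcal N$, because $n_k\in\operatorname{ri}\mathcal N$ and $T_k^\perp\subseteq\operatorname{span}\mathcal N$. The new inequalities are therefore redundant, and they are active at every $y_\alpha(x^j)$.

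Since $\langle n_j,n_k\rangle_*<1$ for $j\ne k$, the choice of $\rho$ and a small $t$ ensure that
$$a_{k,i}^Tv_k=1\ \text{ for all }i,\qquad a^Tv_k<1\ \text{ for the gradient $a$ of every other constraint.} \tag{9}$$
Thus every feasible $\lambda$ in (1) at $x^k$ has $\sum_i\lambda_i\ge v_k^T\eta(x^k)$. Equality holds if and only if $\lambda$ is supported on the $k$th group. There is exactly one such $\lambda$, and it is positive on the whole group. □

We apply this lemma to the subspaces
$$T(x,u):=L\oplus\mathbb R\Big(u-\frac{\eta(x)^Tu}{\eta(x)^T\eta^*}\,\eta^*\Big),\qquad u\in U,\ \|u\|=1 .$$
For small $x$, they have codimension $p-1$ and lie between $L$ and $\eta(x)^\perp$.

Since $Mu\perp L$, the matrix $M$ is nonsingular on $T(0,u)=L\oplus\mathbb Ru$. For $r\perp L$, the solution $w\in T(0,u)$ of $Mw-r\perp T(0,u)$ is $uu^Tr/(u^TMu)$. By compactness of the unit sphere, for small $x$ the equation
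$$w\in T(x,u),\qquad M(x)w-e(x)\perp T(x,u)$$
has a unique solution $\Phi_u(x)$. It is continuous in $(x,u)$, and
$$\Phi_u(x)=G_ux+o(\|x\|)\qquad\text{uniformly in }u. \tag{10}$$

By (4) and Lemma 4.5, a finite sequence $x^k=\Phi_{u_k}(x^{k-1})$ near $0$ is a run of the method with the LP rule, for a suitable linear description, provided that $n(\cdot)$ takes distinct values at the points from which steps are taken.

To check this proviso, call $w$ and $w'$ *separated* if $u^TEw\ne u^TEw'$ for some $u\in U$. By Lemma 4.2, if $\varepsilon\downarrow0$ and $x/\varepsilon\to w$, then
$$u^Tn(x)/\varepsilon\to-u^TEw/\|\eta^*\|_*\qquad(u\in U). \tag{11}$$
Separated limits therefore give distinct values of $n(\cdot)$ for small $\varepsilon$.

**Theorem 4.6** *Let Assumption 4.1 hold.*

*(a) If $\sigma<\tau<1$, there are a neighbourhood $W$ of $x^*$ and a constant $c$ such that, for every description, every $x^0\in W$ and all choices $J_k\in\mathcal B(x^k)$, the Newton iteration is well defined and*
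$$\|x^k-x^*\|\le c\,\tau^k\|x^0-x^*\|\qquad\text{for all }k. \tag{12}$$

*(b) If $0<\tau<\sigma$ and $\sigma\ne1$, no such $W$ and $c$ exist, even for linear descriptions and the LP rule.*

**Proof.** (a) Lemmas 4.2 and 4.4 give $|x^+|\le\tau|x|$ on a small ball of the norm $|\cdot|$. This ball does not depend on the description.

(b) If $\sigma>1$, we may increase $\tau$ so that $\tau>1$. Choose unit vectors $u_1,\dots,u_\ell\in U$, with $\ell$ minimal, such that $\bar\pi:=\pi(u_1,\dots,u_\ell)$ satisfies $|\bar\pi|>\tau^\ell$. Then $|\bar\pi|\notin\{0,1\}$.

The linear forms $u\mapsto u^TEu_i$ on $U$ are nonzero. No two of them are proportional. Otherwise, for some $i<j$,
$$\bar\pi=\pi(u_{i+1},\dots,u_j)\,\pi(u_{j+1},\dots,u_\ell,u_1,\dots,u_i),$$
and one of the two factors would contradict the minimality of $\ell$.

Extend the tuple periodically, and put $w_0:=u_\ell$ and $w_k:=G_{u_k}w_{k-1}$. Then $w_k$ is a nonzero multiple of $u_k$, and $w_{k+\ell}=\bar\pi w_k$. Hence the $w_k$ are pairwise separated.

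Given $W$ and $c$, choose $j$ with $|\bar\pi|^j>c\tau^{j\ell}$. Put $x^0:=\varepsilon w_0$ and $x^k:=\Phi_{u_k}(x^{k-1})$ for $k\le j\ell$. By (10), $x^k/\varepsilon\to w_k$ as $\varepsilon\downarrow0$. For small $\varepsilon$, (11) shows that this is a run of the method with the LP rule. It starts in $W$ and violates (12) at $k=j\ell$. □

## 5 Cycles Arbitrarily Close to the Equilibrium

For $\sigma>1$, Theorem 4.6 shows that the initial error can be amplified by an arbitrary factor. We next show that convergence itself can fail, with a number of additional constraints that stays bounded.

**Theorem 5.1** *Let Assumption 4.1 hold with $p\ge3$ and $\sigma>1$. There are an integer $\ell\ge2$ and a constant $c$ with the following property. For every sufficiently small $\varepsilon>0$, one can add $\ell(p-1)$ redundant linear inequalities to the base description so that the method with the LP rule has a cycle of $\ell$ distinct points $x^0,\dots,x^{\ell-1}$, with*
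$$\varepsilon\le\max_k\|x^k-x^*\|\le c\,\varepsilon .$$
*If $M$ is symmetric, one can take $\ell=2$.*

**Proof.** There is a tuple with $|\pi|>1$. Doubling it gives a tuple of length $\ell\ge2$ with $\pi>1$. If $M$ is symmetric, Proposition 4.3 and (7) allow $\ell=2$. Since $\dim U\ge2$, there are also tuples of every length at least two with $\pi=0$: choose $u_2\perp Eu_1$.

*Step 1: a path of tuples.* Let $\Sigma\subset U^\ell$ consist of the tuples that have a zero component or satisfy, for some $i<j$, both equations
$$\pi(u_{i+1},\dots,u_j)=1,\qquad\pi(u_{j+1},\dots,u_\ell,u_1,\dots,u_i)=1. \tag{13}$$
After clearing denominators, these are polynomial equations in disjoint sets of variables. Neither is an identity, by (7) and the preceding remark. Hence $\Sigma$ is an algebraic set of codimension at least two, and its complement is dense and path connected.

We can therefore choose a continuous path of tuples of unit vectors $(u_1(s),\dots,u_\ell(s))\notin\Sigma$, $s\in[0,1]$, whose values $\pi_s$ satisfy $\pi_0<1<\pi_1$.

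*Step 2: closing the orbit.* Write $u=u_\ell(s)$. For $\|v\|\le2$, put
$$R(v,s):=\varepsilon^{-1}\,\Phi_{u_\ell(s)}\circ\dots\circ\Phi_{u_1(s)}(\varepsilon v).$$
By (10), as $\varepsilon\downarrow0$ this converges uniformly to $G_{u_\ell(s)}\cdots G_{u_1(s)}v$, which is a multiple of $u$. For small $\varepsilon$, the continuous map
$$(v,s)\mapsto\Big(u+(I-uu^T)R(v,s),\ \operatorname{proj}_{[0,1]}\big(s+1-u^TR(v,s)\big)\Big)$$
therefore sends $\{\|v\|\le2\}\times[0,1]$ into itself. By Brouwer's theorem it has a fixed point $(v,s)$.

At this point $v=u+o(1)$, so $u^TR(v,s)=\pi_s+o(1)$. Since $\pi_0<1<\pi_1$, neither $s=0$ nor $s=1$ is possible for small $\varepsilon$. Consequently $u^TR(v,s)=1$, and hence $R(v,s)=v$.

Put $x^0:=\varepsilon v$ and $x^k:=\Phi_{u_k(s)}(x^{k-1})$. Then $x^\ell=x^0$. We have $\|x^0\|\ge\varepsilon$ because $u^Tv=1$, and $\|x^k\|\le c\varepsilon$ by (10).

*Step 3: realizing the orbit.* It remains to show that $n(x^1),\dots,n(x^\ell)$ are distinct for small $\varepsilon$. Suppose that $n(x^i)=n(x^j)$ for fixed $i<j$ along a sequence $\varepsilon\downarrow0$. We may assume that $s\to\bar s$. Write $u_k=u_k(\bar s)$. Then $x^k/\varepsilon\to w_k$, where
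$$w_k=G_{u_k}w_{k-1},\qquad w_0=w_\ell=u_\ell .$$
In particular, every $w_k$ is a nonzero multiple of $u_k$.

By (11), $w_i$ and $w_j$ are not separated, so $G_zw_i=G_zw_j$ for all nonzero $z\in U$. It follows that
$$G_{u_j}\cdots G_{u_{i+1}}w_j=w_j,\qquad G_{u_i}\cdots G_{u_1}G_{u_\ell}\cdots G_{u_{j+1}}w_i=w_i .$$
These identities imply (13), contradicting the choice of the path. Lemma 4.5 now completes the proof. □

These cycles use the freedom in the choice of $J$. The threshold, however, also governs problems in which there is no such freedom along the cycle.

For $\delta>0$, a *$\delta$-relaxation* is a system obtained from the base description in two steps. First add finitely many redundant inequalities $a^Tx\le0$ with $a\in\mathcal N$. Then increase every right-hand side by $\delta$, as a feasibility tolerance would.

**Theorem 5.2** *Let Assumption 4.1 hold, and let the costs be quadratic.*

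*(a) If $\sigma<1$, there are a neighbourhood $W$ of $x^*$ and constants $c,\bar\delta>0$ such that, for every $\delta$-relaxation with $\delta\le\bar\delta$, every run of the method starting in $W$ is well defined and satisfies*
$$\limsup_{k\to\infty}\|x^k-x^*\|\le c\sqrt\delta .$$

*(b) If $\sigma>1$ and $p\ge3$, then for every sufficiently small $\varepsilon>0$ and every $\delta\in(0,\varepsilon^2]$, some $\delta$-relaxation has a Newton cycle of the length and size stated in Theorem 5.1. Near each point of this cycle, the relaxed function $F$ is affine and $\mathcal B(x)$ is a singleton. Every starting point sufficiently close to the cycle enters it in one step.*

**Proof.** (a) Let $x$ and $\delta$ be small. Put $y=y_\alpha(x)$, and let $y'$ be the minimizer for the relaxed system. Hoffman's error bound for the base description gives $\hat y\in X$ with $\|y'-\hat y\|=O(\delta)$. Here and below, the constants do not depend on the added inequalities. By strong convexity,
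$$\tfrac\alpha2\|y-y'\|^2\le\psi_\alpha(x,y)-\psi_\alpha(x,y')\le\eta(x)^T(y'-y)\le\eta(x)^T(y'-\hat y)=O(\delta).$$

Hence all constraints active at $y'$ have gradients in $\mathcal N$. The selected subspace $T$ thus satisfies $L\subseteq T\subseteq(\eta')^\perp$, where $\eta':=\eta(x)-C(y'-y)$ is close to $\eta^*$. By (2), the vector $w:=x^++y-y'$ is determined by
$$w\in T,\qquad Mw-Ex-(M-C)(y-y')\perp T .$$
Fix $\tau\in(\sigma,1)$. Lemma 4.4 and linearity show that the step is well defined and that $|x^+|\le\tau|x|+O(\sqrt\delta)$. A fixed small ball is therefore invariant for small $\delta$, and the assertion follows.

(b) Put $y^\delta(x):=y_\alpha(x)+\delta\rho^{-1}C^{-1}n(x)$. Define $\Phi^\delta_u(x):=y^\delta(x)+d$, where
$$d\in T(x,u),\qquad Md-(M-C)(x-y^\delta(x))\perp T(x,u).$$
This map is continuous, and $\Phi_u^\delta=\Phi_u+O(\delta)$ uniformly. Since $\delta\le\varepsilon^2$, the rescaled limits in the proof of Theorem 5.1 are unchanged. That proof gives a cycle $x^k=\Phi^\delta_{u_k}(x^{k-1})$ with distinct vectors $n_k=n(x^k)$.

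Add the inequalities of Lemma 4.5 for $T_k=T(x^k,u_{k+1})$, and increase all right-hand sides by $\delta$. By (9), the point $y^\delta(x^k)=y_\alpha(x^k)+\delta v_k$ is feasible, and exactly the $k$th group is active there. Moreover,
$$-\nabla_y\psi_\alpha(x^k,y^\delta(x^k))=\eta(x^k)-\delta\rho^{-1}n_k$$
is a positive multiple of $\sum_ia_{k,i}$. Thus $y^\delta(x^k)$ is the minimizer for the relaxed system, with independent active gradients and positive multipliers.

The active set is consequently constant near $x^k$, and the relaxed $F$ is affine there. By Lemma 2.2, this affine function has the unique zero $x^{k+1}$. The Newton step from every nearby point ends at that zero. □

In part (b), the computable Jacobian, the B-subdifferential and Clarke's Jacobian all coincide near the cycle. Furthermore, $\delta$ may tend to zero while $\varepsilon$ stays fixed.

## 6 Examples

**Example 6.1** Consider a linear Cournot oligopoly,
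$$\theta_\nu(x)=x_\nu\Big(c_\nu-a+b\sum_\mu x_\mu\Big),\qquad b>0,$$
on any polyhedron $X$. Suppose that its NoE satisfies $0\ne\eta^*\in\operatorname{ri}\mathcal N$ and $p\ge3$. Here $M=b(I+\mathbf 1\mathbf 1^T)$ and $C=(2b+\alpha)I$. Since $M$ is positive definite, the convergence theorem of [10] applies to every description.

For $u\in U$, let $\bar u$ be its orthogonal projection onto $L^\perp$. Then
$$u^T\tilde Cu=(2b+\alpha)\|\bar u\|^2,\qquad u^TMu=\min_{l\in L}(\bar u+l)^TM(\bar u+l)\ge b\|\bar u\|^2 ,$$
with equality if $\mathbf 1^T\bar u=0$. A nonzero $\bar u$ of this kind exists, because $\bar u$ ranges over a space of dimension $p-1\ge2$. Proposition 4.3 gives
$$\sigma=1+\alpha/b>1 .$$
For every $\alpha>0$, therefore, $2(p-1)$ redundant inequalities suffice to produce a two-cycle arbitrarily close to the equilibrium.

**Example 6.2** The mechanism can be checked by hand for two firms, although Theorem 5.1 does not apply and the size of this cycle depends on $\alpha$. Let $\theta_\nu(x)=x_\nu(1+x_1+x_2)$ and $X=\mathbb R^2_+$, so that $x^*=0$. Given $\alpha>0$, choose $\beta>1$ with $(\beta-1)^2=2\alpha\beta$. Describe $X$ by
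$$x_1\ge0,\qquad x_2\ge0,\qquad\beta x_1+x_2\ge0,\qquad x_1+\beta x_2\ge0 .$$
Put $t:=(\beta-1)/(2\beta^2-2\beta+2)$, $z:=t(-\beta,1)^T$ and $z':=t(1,-\beta)^T$. The vector
$$\nabla_y\psi_\alpha(z,0)=\big(1+t(1+\alpha\beta),\ 1-t(\alpha+\beta)\big)^T$$
is a positive multiple of $(\beta,1)^T$. Hence $y_\alpha(z)=0$. Comparing first components in (1) shows that the LP rule selects the third constraint alone.

For quadratic costs and linear constraints, (2) is equivalent to $x^+\in y+T^J$ and $\Theta(x^+)\perp T^J$. This gives $x^+=z'$. By symmetry, the next iterate is $z$. For $\alpha=1/4$ we have $\beta=2$, and the method alternates between $(-\frac13,\frac16)^T$ and $(\frac16,-\frac13)^T$.

**Example 6.3** The degenerate test problem [10, Example 5.4] has $L=\{0\}$, $\eta^*=(-1,-1)^T$ and
$$M=\begin{pmatrix}1&-1\\1&2\end{pmatrix}.$$
The space $U$ is spanned by $(1,-1)^T$, so (7) gives $\sigma=2\alpha/3$. The value $\alpha=10^{-4}$ used in [10] lies far below the threshold $\alpha=3/2$.

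## 7 Final Remarks

Under Assumption 4.1, the method of [10] converges superlinearly for each linear description of a polyhedron. What holds uniformly over the descriptions is governed by $\sigma$: below one it is the infimum of the common linear rates, and above one, for $p\ge3$, there is no common radius of convergence.

For exact linear data, one may enlarge $J$ to a basis of all active gradients, as in [11]. Near $x^*$ this gives $T^J=L$, and (4) then yields $x^+=o(\|x\|)$ uniformly over the descriptions. Theorem 5.2 shows that, for quadratic costs with $\sigma>1$ and $p\ge3$, this modification does not withstand arbitrarily small relaxations. Reducing $\alpha$ does give stability whenever it brings $\sigma$ below one.

We have not settled the borderline case $\sigma=1$. The corresponding threshold without strict complementarity, or for curved feasible sets, also remains open.
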